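\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\rem}{\mathbin{\mathrm{rem}}}
\title{EXACT GENERATION OF RANDOM $U(1)$ VARIABLES\\
WITH BOLTZMANN DISTRIBUTION\\
IN A FIXED NUMBER OF OPERATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explicit formula is given which turns one uniform random number into a
random $U(1)$ variable with density exactly proportional to
$\exp(a\cos\theta)$. One formula serves for all $a\ge0$.
It consists of a fixed number of elementary operations and integer parts,
and has no loop, no table, no Bessel function and no probability of failure.
The integers formed on the way are long, but all moments of their lengths
are bounded uniformly in $a$.
With one uniform number, the integer part cannot be replaced by finitely many
if-branches.
We also prove that such a formula exists for every family of densities that
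can be approximated from below in iterated exponential time.
This includes the heat-bath distributions of $O(M)$ spins and $SU(M)$ links.
\end{abstract}

\section{Introduction.}\label{s1}

A heat-bath update in $U(1)$ lattice gauge theory or in the $XY$ model
requires an angle with density proportional to $\exp(a\cos\theta)$, known in
statistics as the von Mises density.
The parameter $a$ is determined by the neighboring variables.
It differs from one update to the next and can be arbitrarily large.
On a vector or parallel machine one would like every update to execute the
same finite list of instructions.

Hattori and Nakajima \cite{HN} approached this goal by the rejection method.
They proved the validity of a family of $\cosh$ envelopes, and obtained
acceptance rates $R(a)$ above $0.88$ for all $a$ with a single set of formulae,
and above $0.9$ with optimized parameters.
Finer envelopes can raise the rate further.
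However, a rejection method stopped after $n$ trials has effective acceptance
rate $1-(1-R)^n<1$. Either the running time is unbounded, or some variables
are not updated.

Exact generators of fixed length are called extended one-liners by Devroye
\cite{D96}. They have recently been found for the gamma, Poisson and binomial
distributions \cite{G,D26}. Those constructions rest on elementary integral
representations of the normalizing factors, such as Hankel's integral for
$1/\Gamma$. Here the factor is the reciprocal of the Bessel function $I_0(a)$,
for which we know no such representation.

The aim of this paper is to reach effective acceptance rate exactly $1$,
for all $a$, with a fixed number of operations and a single uniform random
number. We then show that the same is possible for a very wide class of
distributions, whatever their normalization constants may be.
As in the works just cited, exactness refers to exact real arithmetic.
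We do not claim a faster floating point program.

Section~\ref{s2} specifies the permitted operations, and
section~\ref{s3} explains the construction.
The algorithm and the main theorem are in section~\ref{s4}.
Section~\ref{s5} treats its cost and the need for the integer part, and
section~\ref{s6} contains the general theorem.
Earlier methods are compared in section~\ref{s7}.
The proofs are in the appendices.

\section{Random $U(1)$ variable and formulae of fixed length.}\label{s2}

After a rotation of the angle, the density to be generated is
\[
f_a(\theta)=\frac{\exp(a\cos\theta)}{2\pi I_0(a)}\,,\quad
-\pi\le\theta<\pi\,,\qquad
I_0(a)=\frac1\pi\int_0^\pi e^{a\cos\theta}\,d\theta\,,
\]
with $a\ge0$.

By a \emph{formula} we mean a fixed finite list of assignments.
Each assignment applies one of the operations
\[
+\,,\quad -\,,\quad \times\,,\quad /\,,\quad \sqrt{\ \ }\,,\quad \exp\,,\quad
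\log\,,\quad \sin\,,\quad \cos\,,\quad \arctan\,,\quad \fl{\ \cdot\ }
\]
to inputs, integer constants or values already computed.
Here $\fl x$ is the integer part.
A formula whose inputs are parameters and uniform random numbers is an
extended one-liner in the sense of \cite{D96,G}.

The following are formulae, and we use them freely:
$\pi=4\arctan1$; $x^y=\exp(y\log x)$ for $x>0$;
$|x|=\sqrt{x\cdot x}$, and hence $\max$ and $\min$;
$\lceil x\rceil=-\fl{-x}$;
$\arcsin x=2\arctan\bigl(x/(1+\sqrt{1-x^2})\bigr)$; and
\[
\chi(x)=1+\Bigl\lfloor\frac{x}{1+x^2}\Bigr\rfloor\,,\qquad
[x]=\fl{x+\tfrac12}\,,\qquad
x\rem y=x-y\,[x/y]\,.
\]
The function $\chi$ is the indicator of $x\ge0$, and $[x]$ is the nearest
integer. For integers $x,z$ and a positive integer $y$,
\begin{equation}\label{erem}
x\equiv z\pmod y\,,\quad |z|<y/2\qquad\Longrightarrow\qquad x\rem y=z\,.
\end{equation}

The problem is to find a formula $\Theta(a,\omega)$ which has density $f_a$,
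for every $a\ge0$, when $\omega$ is uniform on $(0,1)$.

\section{Removal of the rejection and of the Bessel function.}\label{s3}

We first change variables by the wrapped Cauchy transformation, which was used
for this distribution by Best and Fisher \cite{BF}. Our scale parameter
differs from theirs. For $0\le x\le1$ put
\begin{equation}\label{eh}
\begin{gathered}
\rho=\sqrt{1+2a}\,,\qquad
h(x)=-2\arcsin\frac{\cos\pi x}{\sqrt{1+2a\sin^2\pi x}}\,,\\
y(x)=\frac{2a\cos^2\pi x}{1+2a\sin^2\pi x}\,,\qquad
g(x)=(1+y(x))\,e^{-y(x)}\,.
\end{gathered}
\end{equation}
The dependence on $a$ is left implicit.
Next we lower $g$ by $1/2$ on a central interval $A=[b,1-b)$. Put
\begin{equation}\label{eb}
\begin{gathered}
x_0=\frac1\pi\arcsin\sqrt{\frac38-\frac{5}{16\max\{a,5/6\}}}\,,\qquad
b=2^{-10}\lceil2^{10}x_0\rceil\,,\\
\tilde g(x)=g(x)-\tfrac12\,1_A(x)\,,\qquad
1_A(x)=\chi(x-b)-\chi(x-1+b)\,.
\end{gathered}
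\end{equation}
Note that $0\le b\le1/4$. Finally let
\[
Z=\rho\,e^{-a}I_0(a)\,,\qquad p(x)=\tilde g(x)/Z\,.
\]

\medskip\noindent{\bf Proposition 1.}
{\it For every $a\ge0$ the following hold.
\begin{enumerate}
\item[(i)] $g/Z$ is a probability density on $[0,1)$.
If $x$ has this density, then $h(x)$ has density $f_a$.
\item[(ii)] $Z\ge\pi^{-1/2}$ and $|g'|\le8$.
\item[(iii)] $0\le p\le0.91$.
\end{enumerate}}

Suppose for the moment that $Z$ is known.
Then the acceptance-complement method of Kronmal and Peterson \cite{KP}
applies. Take independent uniform numbers $u,v$ and set
\begin{equation}\label{eac}
x=u\quad\mbox{if }v<p(u)\,,\qquad
x=b+(1-2b)\,\frac{v-p(u)}{1-p(u)}\quad\mbox{otherwise}.
\end{equation}
The first case contributes the density $p$.
The second spreads the remaining mass uniformly over $A$, which restores
what was subtracted. Thus $x$ has density $g/Z$ after one trial.

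The real difficulty is $Z$. An approximation of fixed accuracy destroys
exactness, and ordinary approximations get longer as the accuracy grows.
The following proposition gives an approximation whose accuracy is an
\emph{input}, and whose length does not depend on it.

For an integer $k\ge12$ put
\begin{equation}\label{epar}
\begin{gathered}
m=200k\,,\qquad q=4^k\,,\qquad \mu=\min\{\rho,\sqrt k\}\,,\qquad
L_0=\pi\mu/\rho\,,\\
L=\frac{\fl{qL_0}+1}{q}\,,\qquad \kappa=\frac{\fl{qaL_0^2}}{q}\,,\qquad
F(t)=\exp\Bigl(-\kappa\,\frac{1-\cos Lt}{L^2}\Bigr)\,,\\
D=((m+1)!)^2q^m\,,\qquad B=2^mD\,,\qquad C=B^{m+1}\,,
\end{gathered}
\end{equation}
and
\begin{equation}\label{eZ}
\begin{gathered}
X=\bigl[\,D\,C^m\,F(1/C)\,\bigr]\,,\qquad Y=(B^mX)\rem(BC-1)\,,\\
W=\Bigl[\,YB\log\frac{B}{B-1}\,\Bigr]\rem B\,,\qquad Z_k=\mu W/D\,.
\end{gathered}
\end{equation}
The factorial is evaluated by a variant of an identity of J.~Robinson
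\cite{Ro}: for integers $\nu\ge3$,
\begin{equation}\label{efac}
\nu!=\left[\frac{r^\nu}{[\,s^\nu(1+1/s)^r\,]\rem s}\right],\qquad
r=\nu^{\nu+2}\,,\quad s=r^{\nu+2}\,.
\end{equation}

\medskip\noindent{\bf Proposition 2.}
{\it Equations (\ref{epar})--(\ref{efac}) define $Z_k$ as a formula in $a$ and
$k$. For all $a\ge0$ and all integers $k\ge12$,
\[
|Z_k-Z|\le2^{-k}\,.
\]
Every integer part taken in this formula has $O(k^4)$ binary digits, with an
absolute implied constant.}

\medskip
The reason is that $Z$ is close to $\mu\int_0^1F(t)\,dt$, and that the single
value $F(1/C)$ displays the first $m+1$ Taylor coefficients of $F$ as separate
blocks of digits. The number $X$ collects these blocks, $Y$ reverses their
order, and $W$ integrates them term by term.

It remains to choose $k$ at random, in such a way that the approximation errors
cancel in the mean. We use a randomized telescoping sum, a device known from
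unbiased estimation \cite{Mc,RG}.
In the same sum we round the argument of $\tilde g$ to $k$ binary places.
The threshold then depends on only finitely many digits of $\omega$,
and the remaining digits can replace the second uniform number.

\section{Proposed algorithm.}\label{s4}

The inputs are $a\ge0$ and $\omega\in(0,1)$.

\begin{enumerate}
\item
Define $h$, $b$, $\tilde g$ by (\ref{eh}) and (\ref{eb}), and $Z_k$ by
(\ref{epar})--(\ref{efac}). Write
\[
p_k(x)=\max\Bigl\{0\,,\
\frac{\tilde g(2^{-k}\fl{2^kx})}{Z_k}-48\cdot2^{-k}\Bigr\}\,.
\]
\item
Decompose $\omega$ by
\[
\begin{gathered}
n=-\fl{\log\omega/\log2}\,,\qquad u=2^n\omega-1\,,\qquad
\delta=2^{-n-12}\,,\\
\xi=\delta\fl{u/\delta}\,,\qquad v=(u-\xi)/\delta\,.
\end{gathered}
\]
\item
Compute
\[
P=p_{12}(\xi)+2^n\bigl(p_{n+12}(\xi)-p_{n+11}(\xi)\bigr)\,,\qquad
\sigma=1-\chi(v-P)\,.
\]
\item
Return $\Theta(a,\omega)=h(x)$, where
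\[
x=\sigma\Bigl(\xi+\frac{\delta\,v}{P+1-\sigma}\Bigr)
+(1-\sigma)\Bigl(b+(1-2b)\,\frac{v-P}{1-P}\Bigr)\,.
\]
\end{enumerate}

The formula for $Z_k$ occurs three times, so $\Theta$ is itself a formula.

\medskip\noindent{\bf Theorem 1.}
{\it The formula $\Theta(a,\omega)$ is defined for all $a\ge0$ and
$0<\omega<1$. If $\omega$ is uniform on $(0,1)$, then for every $a\ge0$ the
density of $\Theta(a,\omega)$ is exactly $f_a$.

Every integer part taken in the formula has at most $c\,n^4$ binary digits,
where $c$ is an absolute constant and ${\rm Prob}[\,n=j\,]=2^{-j}$ for
$j\ge1$. In particular, all moments of these lengths are bounded uniformly
in $a$.}

\medskip
Proposition~1 and Theorem~1 are proved in appendix~\ref{sa}, and
Proposition~2 in appendix~\ref{sb}.

\section{Efficiency.}\label{s5}

Each update uses one uniform number and one fixed sequence of operations, and
each update succeeds. The bound on the integer parts does not deteriorate in
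the low temperature limit $a\to\infty$.

The constant $c$ is large, and we have not tried to reduce it.
Already for $k=12$ the integer $X$ has more than $10^{11}$ binary digits.
Thus (\ref{eZ}) is not meant for floating point hardware, and we report no
timings. Two remarks connect the theorem with ordinary computation.

First, the proof of exactness uses nothing about $Z_k$ except
$|Z_k-Z|\le2^{-k}$. For $k$ up to a fixed $k_0\ge12$ one may therefore use any
conventional approximation of $Z$ with error at most $2^{-k_0}$.
The long integers then matter only when $n+12>k_0$, which has probability
$2^{12-k_0}$.

Second, one may drop this correction and use (\ref{eac}) with an approximation
$\hat Z$ such that $|Z/\hat Z-1|\le\epsilon$.
The threshold $p(u)$ changes by at most $\epsilon$, and in the second case of
(\ref{eac}) the output is still uniform on $A$.
The result is a short program which never fails, and whose output is within
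$\epsilon$ of $f_a$ in total variation.

One may ask whether the integer part in Theorem~1 could be traded for a few
if-branches. Call an expression in $\omega\in(0,1)$ \emph{tame} if it is built
in finitely many steps from $\omega$ and arbitrary real constants by
$+,-,\times,/$, $\sqrt{\ \ }$, $\exp$, $\log$, $\arctan$, the indicator $\chi$,
and $\sin$ and $\cos$ of arguments which stay bounded on $(0,1)$.
The last restriction is natural, since
$\fl x=x-\frac12-\frac1\pi\arctan\tan\pi(x-\frac12)$ for $x\notin\mathbb Z$.

\medskip\noindent{\bf Theorem 2.}
{\it Fix any $a>0$. No tame expression in one uniform random number has
density $f_a$.}

\medskip
This holds even though $I_0(a)$ is allowed as a constant.
In appendix~\ref{sc} we deduce it from a theorem of Jaoui and Kirby \cite{JK}.

\section{Other distributions.}\label{s6}

If one gives up explicitness and the bound on the integers, the first
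assertion of Theorem~1 becomes very general.

A \emph{tower} is a fixed finite iterate of the function $t\mapsto2^t$.
A \emph{step function} is a finite sum of indicators of half-open dyadic cubes
with nonnegative rational coefficients.
Let $f_\lambda$, $\lambda\in\Lambda\subset\mathbb R^l$, be probability
densities on $\mathbb R^d$, and put $z=\fl{|\lambda_1|+\cdots+|\lambda_l|}$.
We consider Turing machines which receive $z$ and an integer $n\ge1$, and which
may ask for any of the integers $\fl{2^i\lambda_j}$, $i\ge0$, at a cost of $i$
steps. We call the family \emph{approximable} if there are such a machine and a
tower $T$ with the following property. For all $\lambda\in\Lambda$ and $n\ge1$,
the machine writes down, within $T(n+z)$ steps, a step function $s_n$ with
\[
s_n\le f_\lambda\ \mbox{ almost everywhere},\qquad \int s_n\ge1-2^{-n}\,.
\]
This is a weak requirement. Crude lower Riemann sums usually meet it.

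\medskip\noindent{\bf Theorem 3.}
{\it For every approximable family on $\mathbb R^d$ there is an
$\mathbb R^d$-valued formula $\Phi(\lambda,\omega_1,\dots,\omega_d)$ which has
density exactly $f_\lambda$, for every $\lambda\in\Lambda$, when
$\omega_1,\dots,\omega_d$ are independent and uniform on $(0,1)$.}

\medskip\noindent{\bf Corollary.}
{\it Fix an integer $M\ge2$. Each of the following families is generated
exactly, for all values of its parameters, by a single formula.
\begin{enumerate}
\item[(i)] $U(1)$ variables with weight
$\exp\sum_{j=1}^M(a_j\cos j\theta+b_j\sin j\theta)$, from one uniform number.
\item[(ii)] Unit vectors $\mathbf s\in\mathbb R^M$ with weight
$\exp(\lambda\cdot\mathbf s)$, from $M-1$ uniform numbers.
\item[(iii)] Matrices $U\in SU(M)$ with weight
$\exp({\rm Re}\,{\rm tr}\,VU)$ relative to Haar measure, where $V$ is any
complex $M\times M$ matrix, from $M^2-1$ uniform numbers.
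\item[(iv)] The gamma, Poisson and binomial distributions, each from one
uniform number.
\end{enumerate}}

The proofs are in appendix~\ref{sd}.

\section{Concluding remarks.}\label{s7}

We have shown that a random $U(1)$ variable is an explicit function of fixed
length of the coupling and of one uniform number. We have also shown that the
existence of such a function follows from a mild computability condition, and
needs no special identity for the normalization constant.

Let us compare this with the literature.
The methods of Best and Fisher \cite{BF} and of Hattori and Nakajima \cite{HN}
have acceptance rates bounded below uniformly in $a$.
Power \cite{P} proves a bound for the Ulrich--Wood method on spheres which is
also uniform in the dimension.
The envelopes of Raim, Livsey and Irimata \cite{RLI} reduce the rejection
probability by subdividing the range.
All of these are rejection methods, and fail with positive probability after
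any fixed number of trials.
The biased Metropolis update of Bazavov and Berg \cite{BB} has fixed cost and
high acceptance, but its output depends on the old value of the variable.
We know of no earlier exact generator of fixed length for the family $f_a$.

The closest works are those of Devroye and Greaves.
Devroye \cite{D26} gives a loopless acceptance-complement method for
log-concave densities with known mode, assuming that the normalized density can
be evaluated. Our scheme (\ref{eac}) is of the same type.
Greaves \cite{G} replaces the threshold in the acceptance-complement method by
an unbiased random threshold, and we have taken this idea from that paper.
He obtains the gamma, Poisson and binomial distributions from three uniform
numbers. Part (iv) of the Corollary reduces three to one, although his formulae
are far more practical than those of Theorem~3.

The reuse of the unspent digits of a uniform number is standard \cite{D86}.
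Packing coefficients into one large integer goes back to Kronecker, and it
underlies the results of Robinson \cite{Ro} and Mazzanti \cite{Ma} which we use.
What we add is the quadrature (\ref{eZ}), with error and size bounds uniform in
$a$, and the passage from such integer calculations to exact continuous
distributions with real parameters.

We have not decided whether the family $f_a$ can be generated by one tame
expression in $a$ and \emph{several} uniform numbers.
Since the mean of $e^{-a\cos\theta}$ under $f_a$ is $1/I_0(a)$, such an
expression would represent $1/I_0(a)$ as a finite-dimensional integral of a
tame function.

\appendix

\section{}\label{sa}

Here we prove Proposition~1, and then Theorem~1 assuming Proposition~2.

\medskip\noindent{\bf Proof of Proposition 1.}
(i) For $0<x<1$ we have $\tan(h/2)=-\rho^{-1}\cot\pi x$, so $h$ increases from
$-\pi$ to $\pi$. Also $y=2a\sin^2(h/2)=a(1-\cos h)$. Differentiation gives
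\[
h'=\frac{2\pi}{\rho}\Bigl(\cos^2\frac h2+\rho^2\sin^2\frac h2\Bigr)
=\frac{2\pi}{\rho}\,(1+y)\,.
\]
Hence $f_a(h)\,h'=e^{a-y}(1+y)/(\rho I_0(a))=g/Z$, which proves (i).

(ii) The function $(1+y)e^{-y}$ decreases for $y\ge0$, and
$y\le\cot^2\pi x$. The substitution $t=\cot\pi x$ gives
\[
Z=\int_0^1g\,dx\ge\frac1\pi\int_{-\infty}^\infty e^{-t^2}dt=\pi^{-1/2}\,.
\]
Next, $|a\sin h|\le2a|\sin(h/2)|\le\rho\sqrt y$, so that
$|y'|=|a\sin h|\,h'\le2\pi\sqrt y\,(1+y)$.
Since $y^je^{-y}\le(j/e)^j$ for $j>0$,
\[
|g'|=ye^{-y}|y'|\le2\pi(y^{3/2}+y^{5/2})e^{-y}\le2\pi(0.41+0.82)<8\,.
\]

(iii) The inequality $y(x)\le5/3$ is equivalent to $16a\sin^2\pi x\ge6a-5$,
that is, to $x_0\le x\le1-x_0$. At $y=5/3$ the value of $(1+y)e^{-y}$ lies
between $0.5036$ and $0.5037$.
On $A$ we therefore have $1/2<g\le1$, and $0<\tilde g\le1/2$.

If $A\ne[0,1)$, then $x_0>0$ and $y(x_0)=5/3$.
The function $g$ is symmetric about $1/2$ and nondecreasing on $[0,1/2]$.
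So outside $A$, by (ii),
\[
0<\tilde g=g\le g(b)\le g(x_0)+8\cdot2^{-10}<0.512\,.
\]
In both cases $0\le p\le0.512\sqrt\pi<0.91$. \hfill$\Box$

\medskip\noindent{\bf Proof of Theorem 1.}

\medskip\noindent{\bf Step 1.}
Let $k\ge12$, $0\le x<1$ and $x'=2^{-k}\fl{2^kx}$.
The endpoints of $A$ are multiples of $2^{-10}$, so $1_A(x')=1_A(x)$, and
$|\tilde g(x')-\tilde g(x)|\le8\cdot2^{-k}$.
Propositions~1 and~2 give $Z_k\ge\pi^{-1/2}-2^{-12}>0.56$ and
\[
\Bigl|\frac{\tilde g(x')}{Z_k}-p(x)\Bigr|
\le\frac{|\tilde g(x')-\tilde g(x)|+p(x)\,|Z-Z_k|}{Z_k}
\le\frac{8.91}{0.56}\,2^{-k}<16\cdot2^{-k}\,.
\]
It follows that
\[
\max\{0,\,p-64\cdot2^{-k}\}\le p_k\le\max\{0,\,p-32\cdot2^{-k}\}\,.
\]
The upper bound for $k$ equals the lower bound for $k+1$.
Hence $p_k$ increases to $p$, and $0\le p_{k+1}-p_k\le64\cdot2^{-k}$.

For $j\ge1$ put $P_j=p_{12}+2^j(p_{j+12}-p_{j+11})$.
This function is constant on each half-open dyadic interval of length
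$2^{-j-12}$, and
\begin{equation}\label{eP}
0\le P_j\le0.91+\frac1{32}<1\,,\qquad
\sum_{j\ge1}2^{-j}P_j(x)=p(x)\,.
\end{equation}

\medskip\noindent{\bf Step 2.}
In the algorithm, $n$ is the positive integer with
$2^{-n}\le\omega<2^{-n+1}$. Thus $u,v\in[0,1)$, and $P=P_n(\xi)$.
By (\ref{eP}) we have $1-P>0$. Also $P+1-\sigma>0$, because $\sigma=1$ means
$P>v\ge0$. If $\sigma=1$ then $x\in[\xi,\xi+\delta)$, and otherwise $x\in A$.
So $\Theta$ is always defined.

Let $\omega$ be uniform. Then $n=j$ with probability $2^{-j}$.
Given $n$, the number $\xi$ is uniform on the multiples of $\delta$ in $[0,1)$.
Given $n$ and $\xi$, the number $v$ is uniform on $[0,1)$.
Consequently, given $n$ and $\xi$, the point $x$ is uniform on
$[\xi,\xi+\delta)$ with probability $P_n(\xi)$, and uniform on $A$ otherwise.
Summing over $\xi$ and $n$, we find that $x$ has density
\[
\sum_{j\ge1}2^{-j}P_j+\beta\,1_A=p+\beta\,1_A
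\]
for some constant $\beta$.
But $g/Z=p+(2Z)^{-1}1_A$ is also a probability density, and $A$ has positive
length. Hence $\beta=(2Z)^{-1}$, and $h(x)$ has density $f_a$ by
Proposition~1~(i).

\medskip\noindent{\bf Step 3.}
The formula for $Z_k$ is used only with $k\le n+12\le13n$.
All the other integer parts have $O(n)$ binary digits, uniformly in $a$.
The bound on the lengths now follows from Proposition~2. \hfill$\Box$

\section{}\label{sb}

Here we prove Proposition~2. Throughout, $k\ge12$.

\medskip\noindent{\bf Step 1.}
We verify (\ref{efac}). In the expansion
\[
s^\nu(1+1/s)^r=\sum_i\binom ri s^{\nu-i}
\]
the terms with $i<\nu$ are multiples of $s$.
The term with $i=\nu$ is at most $r^\nu<s/2$.
The terms with $i>\nu$ add up to at most
$r^\nu\sum_{j\ge1}(r/s)^j\le2/r<1/4$.
By (\ref{erem}), the denominator in (\ref{efac}) is $\binom r\nu$.
Since $\prod_{i=0}^{\nu-1}(1-i/r)\ge1-\nu^2/(2r)$, we have
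\[
\nu!\le r^\nu\Big/\binom r\nu\le\nu!\,\Bigl(1+\frac{\nu^2}{r}\Bigr)
=\nu!+\frac{\nu!}{\nu^\nu}<\nu!+\frac14\,.
\]
This proves (\ref{efac}), and so $Z_k$ is a formula.

\medskip\noindent{\bf Step 2.}
We compare $Z$ with $\mu\int_0^1F$. By definition,
\[
Z=\frac\rho\pi\int_0^\pi e^{-a(1-\cos\theta)}\,d\theta\,.
\]
If $\rho^2\le k$, then $L_0=\pi$.
Otherwise $2a/\rho^2>1-1/k$. In this case we use
$1-\cos\theta\ge2\theta^2/\pi^2$ and substitute $\theta=\pi w/\rho$.
The range $L_0\le\theta\le\pi$ then contributes to $Z$ at most
\[
\int_{\sqrt k}^\infty e^{-(1-1/k)w^2}dw
\le\frac{e^{1-k}}{2(1-1/k)\sqrt k}<\frac14\,2^{-k}\,.
\]

The range $0\le\theta\le L_0$ contributes
$\mu\int_0^1\exp(-\kappa_0K(L_0,t))\,dt$, where
\[
\kappa_0=aL_0^2\le\frac{\pi^2k}2<5k\,,\qquad
K(L,t)=\frac{1-\cos Lt}{L^2}=\int_0^t(t-w)\cos Lw\,dw\,.
\]
For $0\le t\le1$ we have $0\le K\le1/2$ and $|\partial K/\partial L|\le1/6$.
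Also $0\le\kappa\le\kappa_0$, $\kappa_0-\kappa\le1/q$ and $|L-L_0|\le1/q$.
Hence
\[
|\kappa K(L,t)-\kappa_0K(L_0,t)|\le\frac1{2q}+\frac{5k}{6q}\le\frac kq\,.
\]
The function $e^{-w}$ is $1$-Lipschitz for $w\ge0$, and
$\mu k/q\le k^{3/2}4^{-k}<2^{-k}/4$. Therefore
\begin{equation}\label{eint}
\Bigl|Z-\mu\int_0^1F(t)\,dt\Bigr|\le\frac12\,2^{-k}\,.
\end{equation}

\medskip\noindent{\bf Step 3.}
Write the entire function $F$ as $\sum_{j\ge0}F_jt^j$.
We have $0<L<3.15$, and $(\cosh2L-1)/L^2$ increases with $L$.
So for complex $t$ with $|t|=2$,
\[
|K(L,t)|\le\frac{\cosh6.3-1}{3.15^2}<27.4\,,\qquad
|F(t)|\le e^{137k}<2^{198k}\,.
\]
Cauchy's estimate gives $|F_j|\le2^{198k-j}$, and thus
$\mu\sum_{j>m}|F_j|\le\sqrt k\,4^{-k}<2^{-k}/4$.
Together with (\ref{eint}) this yields
\begin{equation}\label{esum}
\Bigl|Z-\mu\sum_{j=0}^m\frac{F_j}{j+1}\Bigr|\le2^{-k}\,.
\end{equation}

We also need the denominators of the $F_j$.
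We have $F(qt)=e^{E(t)}$ with $E(t)=\kappa(\cos Lqt-1)/L^2$.
The function $E$ is even, $E(0)=0$, and for $i\ge1$ the derivative
\[
E^{(2i)}(0)=(-1)^i\,q\,(q\kappa)\,(qL)^{2i-2}
\]
is an integer. Leibniz's rule applied to $(e^E)'=E'e^E$ shows, by induction,
that all derivatives of $e^E$ at $0$ are integers.
That is, $j!\,q^jF_j\in\mathbb Z$.

Put $c_j=DF_j$. We conclude that
\begin{equation}\label{ec}
c_j\in(m+1)!\,\mathbb Z\quad(0\le j\le m)\,,\qquad
|c_j|\le4^{-k}B\le\frac{B}{8(m+1)}\quad(j\ge0)\,.
\end{equation}

\medskip\noindent{\bf Step 4.}
We now evaluate (\ref{eZ}), using (\ref{ec}) at each stage.
In $DC^mF(1/C)=\sum_{j\ge0}c_jC^{m-j}$ the terms with $j\le m$ are integers.
The other terms have total modulus at most $B/(8(C-1))<1/4$. Hence
\[
X=\sum_{j=0}^mc_jC^{m-j}\,.
\]

Modulo $BC-1$ we have $B^mC^{m-j}=B^j(BC)^{m-j}\equiv B^j$.
Moreover $|\sum_{j\le m}c_jB^j|\le B^{m+1}/8=C/8<(BC-1)/2$.
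By (\ref{erem}),
\[
Y=\sum_{j=0}^mc_jB^j\,.
\]

Expanding the logarithm, we get
\[
YB\log\frac B{B-1}=\sum_{j=0}^m\ \sum_{i\ge0}\frac{c_j}{i+1}\,B^{j-i}\,.
\]
For $i\le j$ the number $c_j/(i+1)$ is an integer.
So the terms with $i<j$ are multiples of $B$, and the terms with $i=j$ add up
to an integer of modulus at most $B/8$.
The terms with $i>j$ have total modulus at most $B/(8(B-1))\le1/4$.
By (\ref{erem}) again,
\[
W=\sum_{j=0}^m\frac{c_j}{j+1}\,,\qquad
Z_k=\mu\sum_{j=0}^m\frac{F_j}{j+1}\,.
\]
The error bound is now (\ref{esum}).

\medskip\noindent{\bf Step 5.}
Since $L_0\le\pi$ and $aL_0^2<5k$, the two integer parts displayed in
(\ref{epar}) have $O(k)$ binary digits.
Those in (\ref{efac}), with $\nu=m+1$, have $O(k^3\log k)$ digits.
Finally, $\log B=O(k^2)$ and $\log C=O(k^3)$, and the integer parts in
(\ref{eZ}) have modulus at most $(BC)^{m+1}$, hence $O(k^4)$ digits.
None of these bounds involves $a$. \hfill$\Box$

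\section{}\label{sc}

Here we prove Theorem~2. We use three known results.

\begin{enumerate}
\item[(a)] The real field with the exponential function and all restricted
analytic functions is o-minimal: each definable subset of $\mathbb R$ is a
finite union of points and intervals \cite{DMM}.
\item[(b)] Let $\mathbb R_{RE}$ be the real field with the complex exponential
restricted to a compact box. A holomorphic function which is definable in
$\mathbb R_{RE}$, and whose derivative is elementary in Liouville's sense, is
itself elementary. This is the case of indefinite integrals in
\cite[Theorem~A]{JK}.
\item[(c)] Let $r_1\ne0$ and $r_2$ be rational functions, with $r_2$ not
constant. If $\int r_1e^{r_2}$ is elementary, then $r'+r_2'\,r=r_1$ has a
rational solution $r$ (Liouville; see \cite{Ros}).
\end{enumerate}

Suppose that a tame expression $\Phi(\omega)$ has density $f_a$.
All its subexpressions are definable in the structure of (a).
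After deleting finitely many points we may therefore divide $(0,1)$ into
finitely many open intervals, on each of which every subexpression is
everywhere positive, everywhere negative or identically zero.
On such an interval each $\chi$ is constant, and each square root has a positive
or identically zero argument.
Thus $\Phi$ is analytic there. Near each point it extends to a holomorphic
function composed of rational operations, exponentials and branches of the
logarithm. On a small disc this extension is definable in $\mathbb R_{RE}$.

By (a) we may subdivide further, so that $\Phi'$ has constant sign on each
interval. This sign is not zero, because $f_a$ has no atoms.
Let $\Phi_1,\dots,\Phi_N$ be the resulting monotone pieces.
Choose $\theta_0\in(-\pi,\pi)$ which is not an endpoint of the range of any
$\Phi_i$. For $\theta$ near $\theta_0$,
\[
\int_{-\pi}^\theta f_a={\rm Prob}[\,\Phi(\omega)\le\theta\,]
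={\rm const}+\sum_i\pm\,\Phi_i^{-1}(\theta)\,,
\]
where the sum is over the pieces whose range contains $\theta_0$.
Each local inverse extends holomorphically to a small disc about $\theta_0$,
and is definable there in $\mathbb R_{RE}$.
By (b), $\int e^{a\cos\theta}d\theta$ is elementary.

Substitute $w=e^{i\theta}$. By (c), there is a rational function $r$ with
\[
r'+\frac a2\,(1-w^{-2})\,r=\frac1w\,.
\]
A pole of $r$ at a finite point $w\ne0$ would be a pole of the left side.
So $r$ is a nonzero Laurent polynomial, with lowest and highest exponents
$j_1\le j_2$. The left side then contains both $w^{j_1-2}$ and $w^{j_2}$ with
nonzero coefficients, whereas the right side has a single term.
This is a contradiction. \hfill$\Box$

\section{}\label{sd}

Here we prove Theorem~3 and the Corollary. We use two known results about
functions $\mathbb N^j\to\mathbb N$.

\begin{enumerate}
\item[(a)] A function which a Turing machine computes in time bounded by a
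tower of the sum of its arguments is Kalm\'ar elementary \cite{Ri}.
\item[(b)] Every Kalm\'ar elementary function is a finite composition of
constants, projections, $x+y$, $x\bmod y$ and $2^x$.
A finite basis of this kind is due to Mazzanti \cite{Ma}.
The form stated is \cite[Theorem~1]{PSS}.
\end{enumerate}
With the convention $x\bmod0=x$, we have
$x\bmod y=x-y\fl{x/\max\{y,1\}}$. So every function as in (a) is given by a
formula. The same holds for functions with signed integer arguments and rational
values. We pass an argument $c$ as the pair $\max\{0,\pm c\}$, and write a value
as $(j_1-j_2)/(j_3+1)$ with $j_1,j_2,j_3\in\mathbb N$.

\medskip\noindent{\bf Proof of Theorem 3.}

\medskip\noindent{\bf Step 1.}
We write $f_\lambda$ as a mixture of step functions with weights exactly
$2^{-n}$. Put $t_0=0$, and for $n\ge1$ put
\[
\bar s_n=\max\{s_1,\dots,s_{n+1}\}\,,\qquad
\gamma_n=\frac{1-2^{-n}}{\int\bar s_n}\,,\qquad t_n=\gamma_n\bar s_n\,.
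\]
We have $1-2^{-n-1}\le\int\bar s_n\le1$ and $1-2^{-n}\le(1-2^{-n-1})^2$. Hence
\[
1-2^{-n}\le\gamma_n\le1-2^{-n-1}\,.
\]
So both $\gamma_n$ and $\bar s_n$ are nondecreasing in $n$.
It follows that $t_{n-1}\le t_n$, that $t_n\le f_\lambda$ almost everywhere, and
that $\int t_n=1-2^{-n}$.
Therefore $e_n=2^n(t_n-t_{n-1})$ is a step function of integral $1$, and by
monotone convergence
\begin{equation}\label{emix}
f_\lambda=\sum_{n\ge1}2^{-n}e_n\qquad\mbox{almost everywhere}.
\end{equation}

Refine the cubes of $e_n$ to a common dyadic grid, and let $H$ be the least
common denominator of their masses. List each cube as many times as $H$ times
its mass. We obtain cubes $Q_0,\dots,Q_{H-1}$ such that $e_n$ is the average of
the uniform densities on them.

\medskip\noindent{\bf Step 2.}
Put $i_0=T(n+1+z)$ and $\ell=(\fl{2^{i_0}\lambda_j})_{j\le l}$.
These, like $z$, are formulae in $\lambda$ and $n$.
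In computing $s_1,\dots,s_{n+1}$ the machine asks only for
$\fl{2^i\lambda_j}$ with $i\le i_0$, and this equals $\fl{2^{i-i_0}\ell_j}$.
So $s_1,\dots,s_{n+1}$ can be computed from the integers $n,z,\ell$ alone, in
time bounded by a tower of $n+z$.

The operations of Step~1 add only a fixed number of exponentials to this bound.
Thus $H$ is computable from $(n,z,\ell)$, and the lower corner and the side of
$Q_J$ from $(n,z,\ell,J)$, in time bounded by a tower of $n+z$.
To define these functions for all integer inputs, we return $0$ whenever the
computation fails or exceeds the time bound.
By (a) and (b) they are given by formulae.

\medskip\noindent{\bf Step 3.}
Set
\[
n=-\fl{\log\omega_1/\log2}\,,\quad u=2^n\omega_1-1\,,\quad
J=\fl{Hu}\,,\quad v=Hu-J\,,
\]
and
\[
\Phi=(\mbox{lower corner of }Q_J)
+(\mbox{side of }Q_J)\cdot(v,\omega_2,\dots,\omega_d)\,.
\]
This is a formula. Given $n$, the index $J$ is uniform on $\{0,\dots,H-1\}$,
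and $(v,\omega_2,\dots,\omega_d)$ is uniform on the unit cube and independent
of $J$. So $\Phi$ has conditional density $e_n$.
By (\ref{emix}) its density is $f_\lambda$. \hfill$\Box$

\medskip\noindent{\bf Proof of the Corollary.}
We first give a criterion for approximability.
Let $f_\lambda=\varphi/\int\varphi$ with $\varphi=\varphi_\lambda\ge0$.
Suppose that one can compute, in time bounded by a tower of $n+z$, a positive
integer $G$ and a box $Q$ with dyadic corners such that
\[
\int_Qf_\lambda\ge1-2^{-n-1}\,,\qquad \int_Q\varphi\ge\frac1G\,,\qquad
{\rm vol}\,Q\le G\,,
\]
and such that $\varphi$ is $G$-Lipschitz on $Q$.
Suppose also that $\varphi$ can be evaluated to within $2^{-i}$, at dyadic
points of $Q$ with at most $i$ digits, in time bounded by a tower of $n+z+i$.

Put $\eta=2^{-n-1}G^{-2}$. By evaluating $\varphi$ on a fine enough grid and
rounding down, we find in tower time a step function $\psi$, supported in $Q$,
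with $0\le\psi\le\varphi\le\psi+\eta$ almost everywhere on $Q$. Let
\[
s_n=\frac{(1-2^{-n-1})\,\psi}{\int\psi+\eta G}\,.
\]
The denominator is at least $\int_Q\varphi$, which is at least
$(1-2^{-n-1})\int\varphi$ and at least $1/G$.
The first bound gives $s_n\le f_\lambda$.
The second gives $\int s_n\ge(1-2^{-n-1})(1-\eta G^2)\ge1-2^{-n}$.
So the family is approximable.

In cases (i)--(iii) we use the angle, polar coordinates, and the generalized
Euler angles of \cite{SHH}, respectively.
In each case the angles range over a box whose sides are rational multiples of
$\pi$. The density $w$ of the invariant measure and the components of the spin
or matrix are fixed trigonometric polynomials in the angles.
After rescaling the box to $Q=[0,1]^d$, we have
$\varphi=w\exp\sum_j\lambda_jS_j$, with fixed smooth functions $w\ge0$ and $S_j$
which can be evaluated by their power series.
The criterion holds with $G=2^{c_0(1+z)}$ for a suitable integer constant $c_0$.
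Theorem~3 gives the angles, and the spin or matrix is a formula in them.

For the gamma distribution of shape $\alpha>0$, take
$\lambda=(\alpha,1/\alpha)$, $\varphi(x)=x^{\alpha-1}e^{-x}$ and
\[
Q=[\,\epsilon\,,\ 2^{n+2}(z+1)\,]\,,\qquad \epsilon=2^{-(n+3)(z+1)}\,.
\]
Recall that $\Gamma>1/2$ on $(0,\infty)$.
The mass to the left of $Q$ is at most
$\epsilon^\alpha/\Gamma(\alpha+1)\le2^{-n-2}$.
The mass to the right is at most $2^{-n-2}$, by Markov's inequality.
Thus $\int_Q\varphi\ge1/4$. On $Q$ the derivatives of $\varphi$ in $x$ and in
$\alpha$ are bounded by a tower of $n+z$, so the criterion applies.

For the Poisson and binomial distributions, spread the mass at each integer $j$
uniformly over $[j,j+1)$, and take the integer part of the output at the end.
The mean is less than $z+1$, so the integers $j\ge G=2^{n+1}(z+1)$ carry mass at
most $2^{-n-1}$. Nonnegative rational lower bounds for the remaining $G$
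probabilities, each with error at most $2^{-n-1}/G$, can be computed in tower
time. They define the required $s_n$. \hfill$\Box$

\end{document}
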